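# Inapproximability of the Geometric Unique Coverage Problem on Nearly Square Rectangles and Other Fat Objects

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that, unless P = NP, the unique coverage problem has no polynomial-time constant-factor approximation on axis-parallel rectangles of arbitrary sizes and aspect ratio at most $1+\varepsilon$, for any fixed $\varepsilon>0$. In this problem we are given points and objects, and we select objects so that as many points as possible lie in exactly one of them. Ito et al. (2016) gave a polynomial-time approximation scheme for axis-parallel unit squares. Our lower bound also holds for slightly rotated squares of arbitrary sizes, for ellipses that are all arbitrarily close to one unit disk, and for axis-parallel unit cubes and unit balls in $\mathbb R^4$. If NP has no quasi-polynomial-time algorithms, the lower bound becomes $\Omega(\log\log n)$ for these families, and $(\log n)^{\Omega(1)}$ for nearly equilateral triangles of arbitrary sizes. To our knowledge, these are the first super-constant lower bounds for unique coverage on objects of constant description complexity.

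## 1. Introduction

An instance $\langle\mathcal P,\mathcal D\rangle$ of the *unique coverage problem* consists of a finite set $\mathcal P$ of points and a finite family $\mathcal D$ of sets. A subfamily $\mathcal C\subseteq\mathcal D$ *covers* a point if at least one of its members contains the point, and *uniquely covers* it if exactly one does. The goal is to uniquely cover as many points as possible. In the geometric version, $\mathcal P\subset\mathbb R^d$ and the members of $\mathcal D$ are objects of a prescribed shape.

We write $n=|\mathcal P|+|\mathcal D|$. An *$\alpha$-approximation algorithm* is a polynomial-time algorithm that always attains at least $1/\alpha$ of the optimum.

### 1.1. Past work and motivation

Demaine et al. [9] gave an $O(\log n)$-approximation algorithm for arbitrary set systems, together with conditional lower bounds. Guruswami and Lee [12] excluded the ratio $\log^{1-\varepsilon}n$ unless NP has quasi-polynomial-time algorithms. Thus any substantial improvement must exploit the structure of the sets.

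Erlebach and van Leeuwen [11] began the study of the geometric version. It models the selection of base stations when overlapping signals interfere. They obtained constant ratios for unit disks and unit squares; see also [20]. Ito et al. improved the ratio for unit disks to $4.31$ [16] and gave a polynomial-time approximation scheme (PTAS) for axis-parallel unit squares [17]. Chan and Hu [7] found a second PTAS for the same case. Ashok, Basu Roy and Govindarajan [3] gave a PTAS for non-piercing regions under sparsity assumptions.

It is natural to ask which property of squares and disks is responsible for these results. Fatness alone is not, since Erlebach and van Leeuwen [11] encoded arbitrary set systems by fat objects. Such an encoding needs objects of unbounded description complexity, however, and says nothing about simple shapes.

For related problems, simple fat shapes do behave well. On axis-parallel rectangles of bounded aspect ratio and arbitrary sizes, set cover has a constant-factor approximation, even with weights [6, 8]. On the same objects, discrete independent set has a constant-factor approximation, and maximum coverage can be approximated better than on general set systems; see Bhore, Chan and Manurangsi [4]. The lower bounds for covering by simple fat shapes in [4, 5, 15] are APX-hardness results. Constant ratios have recently been excluded for hitting set on boxes in $\mathbb R^3$ [10], but those boxes are not required to be fat. One might therefore expect a constant ratio for unique coverage on fat rectangles.

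### 1.2. Contribution of the paper

We prove that there is no such ratio unless P = NP, even if the rectangles are arbitrarily close to squares. For every fixed $\eta>0$, it is NP-hard to distinguish instances in which a $1-\eta$ fraction of the points can be uniquely covered from instances in which at most an $\eta$ fraction can (Theorem 2.1).

Our rectangles have widely varying sizes, and this is necessary (Proposition 6.1). No variation in size is needed for nearly circular ellipses, or for axis-parallel cubes in $\mathbb R^4$. In particular, the four-dimensional analogue of the problem solved in [17] has no constant-factor approximation unless P = NP. If NP has no quasi-polynomial-time algorithms, we obtain the lower bound $\Omega(\log\log n)$ for all these families, and a polylogarithmic lower bound for fat triangles (Theorem 5.1).

We first construct a gadget with blue and red points, in which it is hard to cover many blue points without covering many red ones. We then replace each red point by a tiny copy of the gadget, and repeat. Covering a red point several times now destroys all the profit inside it.

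Several ingredients come from earlier work. The gadget follows the branching-process constructions for the group Steiner tree problem by Halperin et al. [13] and by Halperin and Krauthgamer [14]. We need a version for trees of constant height, and prove it directly. Placing points near two opposite corners of almost identical rectangles is due to Chan and Grant [5], and our other drawings of a single gadget are in the spirit of [5, 15]. Lemma 3.1 uses the familiar fact that points with very different frequencies are hard to cover uniquely at the same time [9]. The main new step is the nesting of Section 3, which combines these ingredients into an unbounded gap.

## 2. Main result

Fix $\varepsilon>0$ and consider the following families. The sizes of the objects in (a), (b) and (d) are unrestricted.

- (a) Axis-parallel rectangles in $\mathbb R^2$ of aspect ratio at most $1+\varepsilon$.
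- (b) Squares in $\mathbb R^2$ whose sides are within angle $\varepsilon$ of the coordinate axes.
- (c) Ellipses in $\mathbb R^2$ that contain the disk of radius $1-\varepsilon$ about the origin and lie in the concentric disk of radius $1+\varepsilon$.
- (d) Axis-parallel cubes in $\mathbb R^3$; balls in $\mathbb R^3$.
- (e) Axis-parallel unit cubes in $\mathbb R^4$; unit balls in $\mathbb R^4$.

**Theorem 2.1.** *The following hold for the unique coverage problem on each family in (a)–(e).*

1. *For every fixed $\eta\in(0,1/2)$, it is NP-hard to distinguish instances with optimum at least $(1-\eta)|\mathcal P|$ from instances with optimum at most $\eta|\mathcal P|$.*
2. *For some constant $c>0$, there is no $(c\log\log n)$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

In Section 2.2 we derive the theorem from two statements. One turns a gadget into a geometric instance, and the other supplies the gadget.

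### 2.1. Preliminaries

During the reduction, points carry non-negative rational profits that sum to one. We denote by $\mathsf{val}(I)$ the largest profit that can be uniquely covered in an instance $I$. If no profits are specified, all points have the same profit.

A *$k$-forest system* is a set system whose points are the nodes of $k$ disjoint rooted forests $F_1,\dots,F_k$, and in which each set is the union of $k$ root-to-leaf paths, one from each forest. Its *height* is the largest number of nodes on a root-to-leaf path.

A *$k$-forest gadget* is a $k$-forest system in which $F_1$ has no edges. The nodes of $F_1$ are *blue*, so each set contains exactly one blue point. All other nodes are *red*. Each red point $\nu$ has a non-negative rational weight $\mu(\nu)$, and these weights sum to one. The gadget has *size* at most $M$ if it has at most $M$ points and at most $M$ sets, and its weights have a common denominator at most $M$.

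For a subfamily $\mathcal C$ of the sets of a gadget, let

- $\mathsf{blue}(\mathcal C)$ be the fraction of blue points covered by $\mathcal C$;
- $\mathsf{red}(\mathcal C)$ be the weight of the red points covered by $\mathcal C$; and
- $\mathsf{once}(\mathcal C)$ be the weight of the red points uniquely covered by $\mathcal C$.

Let $r$ be a positive integer. A gadget is *$r$-good* if some $\mathcal C$ uniquely covers all blue points and has $\mathsf{red}(\mathcal C)\le 1/r$. It is *$(r,\delta)$-bad* if every $\mathcal C$ satisfies

$$\mathsf{blue}(\mathcal C)\le\delta\,\bigl(1+r\cdot\mathsf{red}(\mathcal C)\bigr). \tag{1}$$

A *realization* of a set system consists of geometric points and objects with the same incidences, such that no point lies on the boundary of an object. All data are rational, and a ball is given by its center and squared radius. If the data have $b$ bits, every point can be moved by $2^{-\mathrm{poly}(b)}$ without meeting a boundary.

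### 2.2. Reducing the theorem to the construction of a gadget

**Lemma 2.2.** *Fix a family in (a)–(e). Suppose we are given a 2-forest gadget of size $M$ and height $H$, integers $1\le\lambda<r$, and a rational $\delta\in(0,1]$. In time $2^{O(r\log M+r^2H/\delta)}$ we can construct an instance $I$ on this family, without profits, such that*

- *(i) if the gadget is $r$-good, then $\mathsf{val}(I)\ge 1-2/\lambda$; and*
- *(ii) if the gadget is $(r,\delta)$-bad, then $\mathsf{val}(I)\le3\lambda\delta$.*

Section 3 is devoted to Lemma 2.2. The next statement is our first key lemma, and is proved in Section 4.1.

**Lemma 2.3.** *There is an integer constant $c_1$ with the following property. Given a 3-CNF formula of size $s\ge2$ and an integer $H\ge1$, we can construct in time $s^{O(3^H)}$ an integer $r$ with $H\le r\le 3^H$ and a 2-forest gadget of height $H$ and size $s^{O(3^H)}$. The gadget is $r$-good if the formula is satisfiable, and $(r,c_1/H)$-bad otherwise.*

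*Proof of Theorem 2.1.* Apply Lemma 2.3, and then Lemma 2.2 with $\delta=c_1/H$. This is possible whenever $H>\max\{\lambda,c_1\}$. The running time, and hence also $n$, is at most $s^{2^{O(H)}}$.

For the first statement, let $\lambda=\lceil2/\eta\rceil$, and let $H$ be a constant so large that $3\lambda c_1/H\le\eta$. The reduction then takes polynomial time and has the required gap.

For the second statement, let $\lambda=4$ and $H=\lceil\log\log s\rceil$, where $s$ is sufficiently large. The reduction takes time $2^{\mathrm{polylog}\,s}$, so $\log\log n=O(H)$. The value is at least $1/2$ for a satisfiable formula and at most $12c_1/H$ otherwise. If $c$ is small enough, a $(c\log\log n)$-approximation algorithm distinguishes the two cases. □

## 3. From a gadget to a geometric instance

### 3.1. Basic idea of the reduction

A gadget rewards covering blue points and penalizes covering red ones. Unique coverage has no penalties, but we can simulate one by putting another instance in place of a red point. If the red point is covered twice, that instance is lost.

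Doing this once gives no large gap, since a solution can ignore the inner instances and take the blue points. We therefore use $r$ levels, and give the blue points of each level only an $O(1/r)$ share of the profit. With a good gadget, a solution collects the blue points of a level while losing a $1/r$ fraction of what lies below. It can afford this at all $r$ levels. With a bad gadget, the gain per unit of loss is smaller by a factor of $\delta$, and the gains cannot accumulate beyond $O(\delta)$.

One obstacle remains. Covering a red point exactly once collects *all* the profit inside it. We first modify the gadget so that this can happen only for a negligible weight of red points. Sections 3.2 and 3.3 apply to any number $k$ of forests.

### 3.2. Spreading the red points

**Lemma 3.1.** *Let $G$ be a $k$-forest gadget of size $M$ and height $H$, and let $T$ be a positive integer. There is a $k$-forest gadget $G'$ of size $M2^{O(HT)}$, constructible in time polynomial in this bound, such that*

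- *(i) if $G$ is $r$-good, then so is $G'$;*
- *(ii) if $G$ is $(r,\delta)$-bad, then so is $G'$; and*
- *(iii) every subfamily $\mathcal C'$ in $G'$ has $\mathsf{once}(\mathcal C')\le 2/T$.*

*Proof.* Let $\Xi=\{0,1\}^{HT}$. The blue points of $G'$ are the pairs $(p,\xi)$, where $p$ is blue in $G$ and $\xi\in\Xi$.

Let $\nu$ be a red point of $G$ at depth $i$, where roots have depth one. For each binary string $\sigma$ with $(i-1)T<|\sigma|\le iT$, we create a red point $(\nu,\sigma)$ of weight $\mu(\nu)2^{-|\sigma|}/T$. These weights sum to $\mu(\nu)$.

Let $\sigma^-$ be $\sigma$ without its last bit. If $|\sigma|>(i-1)T+1$, the parent of $(\nu,\sigma)$ is $(\nu,\sigma^-)$. Otherwise its parent is $(\nu^-,\sigma^-)$, where $\nu^-$ is the parent of $\nu$; if $\nu$ has no parent, then $(\nu,\sigma)$ is a root.

For each set $S$ of $G$ and each $\xi\in\Xi$, we create a set $(S,\xi)$. It contains $(p,\xi)$ for the blue point $p\in S$, and all red points $(\nu,\sigma)$ such that $\nu\in S$ and $\sigma$ is a prefix of $\xi$. This is one root-to-leaf path in each forest.

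For (i), if $\mathcal C$ shows that $G$ is $r$-good, then $\mathcal C\times\Xi$ shows that $G'$ is.

For (ii), let $\mathcal C'$ be a subfamily in $G'$, and put $\mathcal C_\xi=\{S\mid(S,\xi)\in\mathcal C'\}$. For a uniformly random $\xi$, we have $\mathsf{blue}(\mathcal C')=\mathbb E[\mathsf{blue}(\mathcal C_\xi)]$. If $\mathcal C_\xi$ covers $\nu$, then $\mathcal C'$ covers every point $(\nu,\sigma)$ in which $\sigma$ is a prefix of $\xi$. Hence, for each of the $T$ lengths, the fraction of strings $\sigma$ of that length for which $(\nu,\sigma)$ is covered is at least $\Pr[\mathcal C_\xi\text{ covers }\nu]$. Thus $\mathsf{red}(\mathcal C')\ge\mathbb E[\mathsf{red}(\mathcal C_\xi)]$. Averaging (1) over $\xi$ proves (ii).

For (iii), fix $\nu$, and let $U$ be the set of strings $\sigma$ for which $(\nu,\sigma)$ is uniquely covered by $\mathcal C'$. Let $U_0$ consist of the strings in $U$ that have no proper prefix in $U$. Take $\sigma\in U_0$, and let $(S,\xi)$ be the only member of $\mathcal C'$ containing $(\nu,\sigma)$. A set that contains $(\nu,\sigma')$ for an extension $\sigma'$ of $\sigma$ also contains $(\nu,\sigma)$. So every extension of $\sigma$ in $U$ is a prefix of $\xi$, and there is at most one of each length. Since $U_0$ is prefix-free,

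$$\sum_{\sigma\in U}2^{-|\sigma|}\le2\sum_{\sigma\in U_0}2^{-|\sigma|}\le2 .$$

Multiplying by $\mu(\nu)/T$ and summing over $\nu$ proves (iii). □

### 3.3. Nesting the gadget

Let $G$ be a gadget, and let $1\le\lambda<r$ be integers. We define instances $I_0,\dots,I_r$ with profits. The instance $I_0$ has one point, of profit one, and no sets. We obtain $I_{t+1}$ from $G$ and $I_t$ as follows.

- The blue points of $G$ are kept, and share the profit $\lambda/r$ equally.
- Each red point $\nu$ is replaced by its own copy of $I_t$, including the sets of $I_t$. The profits in this copy are multiplied by $(1-\lambda/r)\mu(\nu)$.
- Each set $S$ of $G$ becomes an *outer set*. It contains the blue point of $S$ and all points of the copies that replace the red points of $S$.

The profits in each $I_t$ sum to one.

**Lemma 3.2.**

- *(i) If $G$ is $r$-good, then $\mathsf{val}(I_r)\ge1-2/\lambda$.*
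- *(ii) If $G$ is $(r,\delta)$-bad and $\mathsf{once}(\mathcal C)\le\delta/r$ for every $\mathcal C$, then $\mathsf{val}(I_r)\le3\lambda\delta$.*

*Proof.* Write $v_t=\mathsf{val}(I_t)$, so that $v_0=0$.

For (i), select the outer sets of a subfamily showing that $G$ is $r$-good. In each copy that these sets do not cover, select an optimal solution. This gives

$$v_{t+1}\ge\frac\lambda r+\Bigl(1-\frac\lambda r\Bigr)\Bigl(1-\frac1r\Bigr)v_t\ge\frac\lambda r+\Bigl(1-\frac{\lambda+1}r\Bigr)v_t .$$

Since $\lambda+1\le r$, we obtain

$$v_r\ge\frac{\lambda}{\lambda+1}\Bigl(1-\Bigl(1-\frac{\lambda+1}{r}\Bigr)^{r}\Bigr)\ge1-\frac1{\lambda+1}-e^{-\lambda-1}\ge1-\frac2\lambda .$$

For (ii), take an optimal solution to $I_{t+1}$. Let $\mathcal C$ be the family of its outer sets, and put $y=\mathsf{red}(\mathcal C)\in[0,1]$. The uniquely covered profit comes from four sources.

- By (1), the blue points of $G$ contribute at most $(\lambda/r)\,\delta(1+ry)$.
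- The copies at red points not covered by $\mathcal C$ contribute at most $(1-y)v_t$.
- The copies at red points covered exactly once contribute at most $\delta/r$.
- The remaining copies contribute nothing.

Therefore

$$v_{t+1}\le y\cdot\lambda\delta+(1-y)v_t+\frac{(\lambda+1)\delta}{r}\le\max\{\lambda\delta,v_t\}+\frac{2\lambda\delta}{r}.$$

By induction, $v_t\le\lambda\delta+2\lambda\delta t/r$. Setting $t=r$ completes the proof. □

### 3.4. Proof of Lemma 2.2

The second key lemma supplies the geometry. Its proof is given in Section 4.2.

**Lemma 3.3.** *Fix a family in (a)–(e). If $G$ is a 2-forest gadget of size $M$, then the set system of $I_r$ has a realization by this family, which can be computed in time $(2M)^{O(r)}$.*

To prove Lemma 2.2, apply Lemma 3.1 with $T=\lceil2r/\delta\rceil$. The resulting gadget has size $M'=M2^{O(rH/\delta)}$ and satisfies $\mathsf{once}(\mathcal C)\le\delta/r$ for every $\mathcal C$. Build $I_r$ from this gadget, and realize it by Lemma 3.3. Lemma 3.2 gives the required bounds on its value.

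The profits of $I_r$ have a common denominator $N\le(rM'^2)^r$. Replace each point of profit $j/N$ by $j$ distinct nearby points with the same incidences. This removes the profits and preserves the value. The total time is $(rM')^{O(r)}=2^{O(r\log M+r^2H/\delta)}$. □

## 4. Proofs of key lemmas

### 4.1. Proof of Lemma 2.3

#### 4.1.1. Triple systems

A *triple system* $(V,E)$ is a non-empty family $E$ of three-element sets with union $V$. A set $X\subseteq V$ *satisfies* a triple $e$ if $|X\cap e|=1$. We start from the standard gap version of Schaefer's one-in-three problem [19].

**Lemma 4.1.** *There are a constant $\gamma\in(0,1)$ and a polynomial-time reduction from 3-CNF formulas to triple systems with the following property. If the formula is satisfiable, some $X$ satisfies all triples. Otherwise, every $X$ leaves at least a $\gamma$ fraction of the triples unsatisfied.*

*Proof.* By the PCP theorem [1, 2], we may assume that either the formula is satisfiable or every assignment falsifies at least a fixed fraction $\gamma_0>0$ of its clauses. Take an element for each literal. For each clause $\ell_1\vee\ell_2\vee\ell_3$, take new elements $a,b,c,d,f,g,h,t$ and the triples

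$$\{t,f,g\},\ \{t,f,h\},\ \{t,g,h\};\qquad \{\ell_j,\bar\ell_j,f\}\ \ (j=1,2,3);$$

$$\{\bar\ell_1,a,b\},\ \{b,\ell_2,c\},\ \{c,d,\bar\ell_3\}.$$

The first three are all satisfied exactly when $t\in X$ and $f,g,h\notin X$. The next three then say that $X$ contains exactly one of $\ell_j$ and $\bar\ell_j$. Given this, the last three can be satisfied by a choice of $a,b,c,d$ if and only if some $\ell_j$ is in $X$. Hence $\gamma=\gamma_0/9$ works. □

The next inequality is our only use of unsatisfiability.

**Lemma 4.2.** *Suppose every $X\subseteq V$ leaves at least a $\gamma$ fraction of $E$ unsatisfied. Let $f:V\to[0,1]$, let $e$ be a uniformly random triple, and put*

$$m_1=\mathbb E\sum_{v\in e}f(v),\qquad m_2=\mathbb E\sum_{v\in e}f(v)^2,\qquad p=\mathbb E\Bigl[1-\prod_{v\in e}(1-f(v))\Bigr].$$

*Then $17p+(1+\gamma/4)p^2\le17m_1+m_2$.*

*Proof.* We may assume $m_1>0$. Let $B$ be the expected sum of the three products $f(v)f(v')$ over the pairs in $e$. The variance of $\sum_{v\in e}f(v)$ is $m_2+2B-m_1^2$.

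Let $X=\{v\mid f(v)\ge m_1/6\}$. If $e\cap X=\emptyset$, then $\sum_{v\in e}f(v)<m_1/2$. If $|e\cap X|\ge2$, then the sum of the three products is at least $m_1^2/36$. Chebyshev's and Markov's inequalities give

$$\gamma\le\frac{4(m_2+2B-m_1^2)}{m_1^2}+\frac{36B}{m_1^2},$$

that is,

$$(1+\gamma/4)\,m_1^2\le m_2+11B. \tag{2}$$

The product of all three values of $f$ on $e$ is at most each product of two of them. Inclusion–exclusion therefore gives $p\le m_1-\frac23B$. Thus $p\le m_1$ and $11B\le17(m_1-p)$. Substituting both into (2) proves the lemma. □

#### 4.1.2. The gadget

Let $(V,E)$ be given by Lemma 4.1. The red points are the strings over $V$ of lengths $1,\dots,H$. The strings of length one are the roots, and the parent of a longer string is obtained by deleting its last letter.

A *branching* $\Gamma$ is a set of strings built as follows. Start with the empty string. For each string $\nu\in\Gamma$ of length less than $H$, choose a triple $e\in E$ and add the three strings $\nu v$ with $v\in e$. Every branching involves $(3^H-1)/2$ choices. Hence independent uniform choices produce a uniformly random branching.

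The blue points are the branchings. For each branching $\Gamma$ and each string $\nu\in\Gamma$ of length $H$, we create a set consisting of the blue point $\Gamma$ and the non-empty prefixes of $\nu$.

Let $d(v)$ be the fraction of triples containing $v$, so that $\sum_v d(v)=3$. A string $\nu=v_1\cdots v_i$ belongs to a random branching with probability

$$\pi(\nu)=d(v_1)\cdots d(v_i).$$

Put $Z=\sum_{i=1}^H3^i$, $\mu(\nu)=\pi(\nu)/Z$ and $r=\lfloor Z/H\rfloor$. The weights sum to one and have common denominator $Z|E|^H$. The size and construction time are $s^{O(3^H)}$. We also have $H\le r\le3^H$ and $Z\le2rH$.

Suppose that $X$ satisfies all triples. Every branching then contains exactly one string of $X^H$, and we select the corresponding set. The selected sets uniquely cover all blue points, and the only red points they cover are strings over $X$. Since $\sum_{v\in X}d(v)=1$, the strings over $X$ have total weight $H/Z\le1/r$. Thus the gadget is $r$-good.

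#### 4.1.3. The unsatisfiable case

Let $\mathcal C$ be a subfamily with $\mathsf{blue}(\mathcal C)>0$. Let $Y$ consist of the empty string and the red points covered by $\mathcal C$. It is closed under taking prefixes. Put $z_i=\sum_{\nu\in Y\cap V^i}\pi(\nu)$. Then

$$\sum_{i=0}^Hz_i=1+Z\cdot\mathsf{red}(\mathcal C). \tag{3}$$

For a string $\nu$ of length at most $H$, let $p(\nu)$ be the probability, conditioned on $\nu\in\Gamma$, that $\Gamma\cap Y$ contains a string of length $H$ with prefix $\nu$. We have $p(\nu)=0$ for $\nu\notin Y$. The choices below different strings are independent, so for $|\nu|<H$,

$$p(\nu)=\mathbb E_e\Bigl[1-\prod_{v\in e}\bigl(1-p(\nu v)\bigr)\Bigr].$$

Define

$$A_i=\sum_{\nu\in V^i}\pi(\nu)p(\nu),\qquad Q_i=\sum_{\nu\in V^i}\pi(\nu)p(\nu)^2,\qquad \Phi_i=17A_i+Q_i .$$

Every covered branching contains a string of $Y$ of length $H$, so $\mathsf{blue}(\mathcal C)\le A_0$. Moreover,

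$$17A_i\le\Phi_i\le18A_i\le18z_i .$$

Let $0\le i<H$. For each $\nu\in V^i$, apply Lemma 4.2 to $f(v)=p(\nu v)$ and multiply by $\pi(\nu)$. Since $\pi(\nu v)=\pi(\nu)d(v)$, summing over $\nu$ gives

$$\Phi_{i+1}\ge\Phi_i+\frac\gamma4Q_i .$$

In particular, all $\Phi_i$ and $z_i$ are positive. By the Cauchy–Schwarz inequality, $Q_i\ge A_i^2/z_i\ge\Phi_i^2/(324z_i)$. Hence $\Phi_{i+1}\ge(1+\theta_i)\Phi_i$, where $\theta_i=\gamma\Phi_i/(1296z_i)\le1$. It follows that

$$\frac1{\Phi_i}-\frac1{\Phi_{i+1}}\ge\frac{\theta_i}{(1+\theta_i)\Phi_i}\ge\frac{\gamma}{2592\,z_i}.$$

Summing over $i$ and comparing the harmonic and arithmetic means, we obtain

$$\frac1{\Phi_0}\ge\frac{\gamma}{2592}\sum_{i=0}^{H-1}\frac1{z_i}\ge\frac{\gamma}{2592}\cdot\frac{H^2}{\sum_{i=0}^{H-1}z_i}.$$

By (3) and $Z\le2rH$,

$$\mathsf{blue}(\mathcal C)\le\frac{\Phi_0}{17}\le\frac{153}{\gamma H^2}\bigl(1+2rH\cdot\mathsf{red}(\mathcal C)\bigr)\le\frac{306}{\gamma H}\bigl(1+r\cdot\mathsf{red}(\mathcal C)\bigr).$$

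This proves Lemma 2.3 with $c_1=\lceil306/\gamma\rceil$. □

### 4.2. Proof of Lemma 3.3

We first draw a single forest, then a single gadget, and finally the nested instance.

#### 4.2.1. Two drawings of a forest

Number the leaves of each forest $1,2,\dots$ in depth-first order. The leaves below a node $p$ form an interval $[l,u]$, and the path ending at leaf $i$ contains $p$ if and only if $l\le i\le u$. Associate with $p$ the vectors

$$a=(a_1,a_2)=\bigl(l-\tfrac12,\,-u-\tfrac12\bigr),\qquad b=(b_1,b_2)=\bigl(l+u,\,(l-\tfrac12)(u+\tfrac12)\bigr).$$

The path ending at leaf $i$ contains $p$ if and only if

$$a_1\le i\quad\text{and}\quad a_2\le-i. \tag{4}$$

Each inequality in (4) holds or fails by at least $1/2$. Furthermore,

$$ib_1-i^2-b_2=(i-l+\tfrac12)(u+\tfrac12-i).$$

Hence the path also contains $p$ if and only if

$$b_2\le ib_1-i^2, \tag{5}$$

and (5) holds or fails by at least $1/4$.

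#### 4.2.2. Realizing one gadget

Consider a set of $G$ whose paths end at leaf $i$ of $F_1$ and leaf $j$ of $F_2$. Let $\kappa>0$ be a small rational. In this subsection, $O(\cdot)$ hides factors polynomial in $M$, so a suitable $\kappa=1/\mathrm{poly}(M)$ is small enough for all claims.

*Rectangles.* Place the nodes of $F_1$ at $(1,1)+\kappa a$, and those of $F_2$ at $-(1,1)-\kappa a$. Represent the set by the axis-parallel rectangle with opposite corners

$$C^+=(1,1)+\kappa(i,-i),\qquad C^-=-(1,1)-\kappa(j,-j).$$

By (4), the incidences are correct. The side lengths are $2\pm\kappa(i+j)$, so the aspect ratio is at most $1+\varepsilon$.

*Squares.* Use the same points, and take the square with diagonal $C^+C^-$. Its vertices are rational, and its sides are within angle $O(\kappa)$ of the axes. Within distance $O(\kappa)$ of $C^+$ or $C^-$, its sides deviate by $O(\kappa^2)$ from those of the rectangle. Every point lies in one of these two neighborhoods, at distance at least $\kappa/2$ from the lines bounding the rectangle. Hence the incidences are unchanged.

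*Cubes.* Place the nodes of $F_1$ at $(1+\kappa a_1,\,1+\kappa a_2,\,0)$, and those of $F_2$ at $(-1-\kappa a_1,\,0,\,1+\kappa a_2)$. Take the cube with $x$-range $[-1-\kappa j,\,1+\kappa i]$, largest $y$-coordinate $1-\kappa i$ and largest $z$-coordinate $1-\kappa j$. It differs from $[-1,1]^3$ by $O(\kappa)$. Thus only two of its faces matter for each point, and they express (4).

*Balls.* Put $h=1+\kappa^2(b_2-b_1^2)/2$. Place the nodes of $F_1$ at $(\kappa b_1,0,h)$, and those of $F_2$ at $(0,\kappa b_1,-h)$. Take the ball

$$x^2+y^2+z^2-1\le\kappa(ix+jy)-\frac{\kappa^2}2\bigl(i^2(1+z)+j^2(1-z)\bigr).$$

At a node of $F_1$, the left side is $\kappa^2b_2+O(\kappa^4)$, and the right side is $\kappa^2(ib_1-i^2)+O(\kappa^4)$. At a node of $F_2$, the same holds with $j$ in place of $i$. By (5), the incidences are correct.

*Quartic regions.* As a step toward ellipses, we use regions $\{y\le g(x)\}$, where $g$ is a polynomial of degree four. Place the nodes of $F_1$ at $(1+\kappa b_1,b_2)$, and those of $F_2$ at $(-1+\kappa b_1,b_2)$. Let $g_0$ be the polynomial of degree at most three with

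$$g_0(1)=-i^2,\quad g_0'(1)=i/\kappa,\quad g_0(-1)=-j^2,\quad g_0'(-1)=j/\kappa,$$

and put $g(x)=g_0(x)-(x^2-1)^2$. The coefficients of $g$ are $O(1/\kappa)$. Therefore

$$g(1+\kappa b_1)=ib_1-i^2+O(\kappa),\qquad g(-1+\kappa b_1)=jb_1-j^2+O(\kappa).$$

Again (5) gives the correct incidences.

In all five cases no point lies on a boundary. We perturb the points slightly so that their first coordinates are pairwise distinct.

#### 4.2.3. Nesting for families (a), (b) and (d)

These families consist of bounded objects and are closed under translation and scaling. Scale the realization of $G$ into $[-1/2,1/2]^d$. Choose a rational $\rho\in(0,1/2]$ such that the cubes $N(p)=p+[-\rho,\rho]^d$ around its points are pairwise disjoint and meet no boundary of an object.

We realize each $I_t$, both points and objects, inside $[-1,1]^d$. The point of $I_0$ is the origin. To realize $I_{t+1}$, replace each red point $\nu$ of $G$ by the image of $I_t$ under $z\mapsto\nu+\rho z$.

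An object of $G$ contains all of $N(\nu)$ if it contains $\nu$, and none of it otherwise. An object of the copy lies in $N(\nu)$, so it contains no point from outside that copy. These are exactly the incidences of $I_{t+1}$. The same $\rho$ is used at all levels, so all coordinates have $\mathrm{poly}(r,M)$ bits.

#### 4.2.4. Nesting for family (c)

We first nest the quartic regions. Choose an integer $R\ge1$ such that the points of $G$ lie in $[-R/2,R/2]^2$ and each polynomial of $G$ satisfies

$$g(x)\le-|x|\qquad\text{whenever }|x|\ge R. \tag{6}$$

This is possible because the leading term is $-x^4$. Choose a rational $\rho\in(0,1/2]$ such that the squares $N(p)=p+[-\rho,\rho]^2$ have pairwise disjoint projections on the $x$-axis and meet none of the graphs. Put $\beta=\rho/R$ and $\alpha=\beta\rho/(3R)$.

We realize each $I_t$ so that its points lie in $[-R,R]^2$ and its polynomials satisfy (6). The point of $I_0$ is the origin. To realize $I_{t+1}$, replace each red point $\nu=(\nu_1,\nu_2)$ of $G$ by the image of $I_t$ under

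$$(x,y)\mapsto(\nu_1+\alpha x,\ \nu_2+\beta y).$$

The points of this copy lie in $N(\nu)\subseteq[-R,R]^2$, so the regions of $G$ have the correct incidences with them.

A polynomial $g$ of $I_t$ becomes $\tilde g(x)=\nu_2+\beta g((x-\nu_1)/\alpha)$. Since $\alpha R\le\rho$, inequality (6) gives

$$\tilde g(x)\le\frac R2-\frac{3R}{\rho}|x-\nu_1|\qquad\text{whenever }|x-\nu_1|\ge\rho .$$

The right side is less than $-R$. Hence every point outside the copy lies strictly above the graph of $\tilde g$. If $|x|\ge R$, then $|x-\nu_1|\ge|x|/2\ge\rho$, and so $\tilde g(x)\le|x|/2-3|x|\le-|x|$. Thus (6) is preserved. We obtain a realization of $I_r$ by quartic regions, with numbers of $\mathrm{poly}(r,M)$ bits.

We now wrap this realization around the unit circle. Let

$$w(x)=\Bigl(\frac{1-x^2}{1+x^2},\frac{2x}{1+x^2}\Bigr).$$

The functions $1/(1+x^2)$, $x/(1+x^2)$ and $x^2/(1+x^2)$ are affine functions of $w(x)$. For $0\le j\le4$, the function $x^j/(1+x^2)^2$ is a product of two of them. So for each quartic $g$ we can compute a bivariate polynomial $\hat g$ of degree at most two with

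$$\hat g(w(x))=\frac{g(x)}{(1+x^2)^2}.$$

For a small rational $\tau>0$, replace the region of $g$ by

$$E_g=\{z\in\mathbb R^2\mid\ \|z\|^2-1\le\tau\hat g(z)\},$$

and replace each point $(x,y)$ by

$$z=\Bigl(1+\frac{\tau y}{2(1+x^2)^2}\Bigr)w(x).$$

Then

$$\|z\|^2-1-\tau\hat g(z)=\tau\,\frac{y-g(x)}{(1+x^2)^2}+O(\tau^2).$$

The coefficient of $\tau$ is a non-zero rational with $\mathrm{poly}(r,M)$ bits. The hidden constant and the coefficients of $\hat g$ are at most $2^{\mathrm{poly}(r,M)}$ in absolute value. For a suitable $\tau=2^{-\mathrm{poly}(r,M)}$, all incidences are therefore preserved, and every $E_g$ is an ellipse in family (c).

#### 4.2.5. Family (e)

Scale a realization by axis-parallel boxes in $\mathbb R^d$ into $[-1/4,1/4]^d$. Map each point $z$ to $(z,-z)\in\mathbb R^{2d}$, and each box $\prod_i[l_i,u_i]$ to the unit cube

$$\prod_i[u_i-1,\,u_i]\times\prod_i[-l_i-1,\,-l_i].$$

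All points strictly satisfy the lower bounds of this cube, and its upper bounds say that $l_i\le z_i\le u_i$. With $d=2$, family (a) thus yields unit cubes in $\mathbb R^4$.

Finally, scale the realization by balls in $\mathbb R^3$ so that all radii are less than one, and identify $\mathbb R^3$ with the hyperplane $x_4=0$. A ball with center $o$ and radius $t$ is the intersection of this hyperplane with the unit ball centered at $(o,\sqrt{1-t^2})$. No point lies on a boundary, so we may round the last coordinate of the center to polynomially many bits. □

## 5. Triangles and boxes

Some shapes have room for three forests. For these, a simpler gadget gives a stronger bound.

**Theorem 5.1.** *Fix $\varepsilon>0$, and consider any one of the following families:*

- *triangles in $\mathbb R^2$ of arbitrary sizes whose angles are within $\varepsilon$ of $60^\circ$;*
- *axis-parallel boxes in $\mathbb R^3$ of arbitrary sizes and aspect ratio at most $1+\varepsilon$;*
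- *axis-parallel unit cubes in $\mathbb R^6$.*

*Statement 1 of Theorem 2.1 holds for this family. Moreover, for some constant $c>0$, there is no $(\log n)^c$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}\,n})$.*

*Proof.* We first realize an arbitrary 3-forest gadget, using the notation of Section 4.2. Consider a set whose paths end at leaves $i_1,i_2,i_3$.

For triangles, fix a triangle with rational vertices and angles within $\varepsilon/2$ of $60^\circ$. For its $j$th side, choose rational affine coordinates $(x_j,y_j)$ with origin at the midpoint, such that the side lies on $y_j=0$ and the triangle lies in $y_j\le0$. Place the nodes of $F_j$ at $(x_j,y_j)=(\kappa b_1,\kappa^2b_2)$. Represent the set by the intersection of the halfplanes

$$y_j\le\kappa i_jx_j-\kappa^2i_j^2\qquad(j=1,2,3).$$

This is an $O(\kappa)$-perturbation of the fixed triangle. At a node of $F_j$, the $j$th inequality is (5), and the other two hold strictly.

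For boxes, place the nodes of the three forests at

$$(1+\kappa a_1,\,1+\kappa a_2,\,0),\qquad(0,\,-1-\kappa a_1,\,1+\kappa a_2),\qquad(-1-\kappa a_2,\,0,\,-1-\kappa a_1),$$

respectively. By (4), the set is represented by

$$[-1+\kappa i_3,\,1+\kappa i_1]\times[-1-\kappa i_2,\,1-\kappa i_1]\times[-1-\kappa i_3,\,1-\kappa i_2].$$

After the same small perturbation as before, Section 4.2.3 applies to both families. Section 4.2.5 then turns the boxes into unit cubes in $\mathbb R^6$. Hence Lemma 2.2 holds for all three families with 3-forest gadgets.

We take the gadget from label cover. The PCP theorem and Raz's parallel repetition theorem [18] give the following. For an integer $1/\delta\ge2$, a 3-CNF formula of size $s$ can be transformed in time $s^{O(\log(1/\delta))}$ into a bipartite graph $(U,W,E)$, a label set $[q]$ with $q=\delta^{-O(1)}$, and relations $R_e\subseteq[q]^2$ for $e\in E$. If the formula is satisfiable, some labeling of the vertices satisfies all relations. Otherwise, every labeling satisfies at most a $\delta^3$ fraction of them. By adding unused labels, we may assume that $q$ exceeds the constant $\lambda$ chosen below.

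The blue points are the edges. The two red forests have no edges, and their nodes are $U\times[q]$ and $W\times[q]$. The weight of $(v,\ell)$ is $\deg(v)/(2q|E|)$. For each edge $e=uw$ and each $(\ell,\ell')\in R_e$, we create the set $\{e,(u,\ell),(w,\ell')\}$. A labeling that satisfies all relations shows that this gadget is $q$-good.

Suppose the formula is unsatisfiable, and let $\mathcal C$ be any subfamily. Let $L(v)$ be the set of labels $\ell$ such that $\mathcal C$ covers $(v,\ell)$. The average of $|L(u)|+|L(w)|$ over the edges $uw$ is $2q\cdot\mathsf{red}(\mathcal C)$. So this sum exceeds $2/\delta$ on at most a $\delta q\cdot\mathsf{red}(\mathcal C)$ fraction of the edges.

Every other edge has $|L(u)||L(w)|\le\delta^{-2}$. Choose a label uniformly and independently from each non-empty list, and label the remaining vertices arbitrarily. If such an edge is covered by $\mathcal C$, its relation is satisfied with probability at least $\delta^2$. Hence these covered edges form at most a $\delta$ fraction of $E$. This proves that the gadget is $(q,\delta)$-bad.

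Now apply Lemma 2.2 with $r=q$ and $H=1$. Taking $\lambda=\lceil2/\eta\rceil$ and a constant $\delta\le\eta/(3\lambda)$ proves the first statement. For the second, take $\lambda=4$ and $\delta=1/\lceil\log s\rceil$. The running time and $n$ are then at most $2^{\mathrm{polylog}\,s}$. The gap is at least $1/(24\delta)=\Omega(\log s)$, which exceeds $(\log n)^c$ for small enough $c$ and large $s$. □

## 6. Rectangles of comparable sizes

A routine grid argument shows that the sizes in family (a) cannot be kept within a constant factor of each other unless P = NP. We use Lemma 3.1 of Ito et al. [17]: unique coverage on axis-parallel unit squares is exactly solvable in polynomial time if the points lie in a constant number of horizontal strips of height one.

**Proposition 6.1.** *Suppose the objects are axis-parallel rectangles of aspect ratio at most $A$, whose shorter sides have lengths in $[1,\Delta]$. Then there is an $O(A^2(1+\log\Delta))$-approximation algorithm.*

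*Proof.* Put a rectangle in class $j$ if its shorter side has length in $[2^j,2^{j+1})$. For class $j$, take a grid of side $2^j$, and color its cells with period $\lceil2A\rceil+1$ in both directions. A rectangle of this class meets at most one closed cell of each color. If it meets a cell, it contains a corner of that cell. We call the position of one such corner the *type* of the rectangle in the cell.

Fix a class, a color and one of the four types. Keep the points in cells of this color, and the rectangles of this class that have this type in such a cell. The cells give independent subproblems. After scaling a cell to side $1/2$, each of its rectangles can be replaced by a unit square having the same intersection with the cell. So each subproblem can be solved exactly by [17]. We return the best solution over all choices of class, color and type.

Each point uniquely covered by an optimal solution is kept, together with its rectangle, in one of these $O(A^2(1+\log\Delta))$ choices. Deleting other rectangles leaves it uniquely covered. The ratio follows. □

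## 7. Conclusion

Unless P = NP, fatness and constant description complexity together do not give a constant ratio for unique coverage. Nearly square rectangles thus separate this problem from set cover and discrete independent set. The constant ratio for unit disks [16] also fails to extend to arbitrarily small elliptical perturbations of a unit disk.

We do not know whether our lower bounds are tight. In particular, is there an $O(\log\log n)$-approximation algorithm for fat axis-parallel rectangles?

Our constructions control an object independently at two places on its boundary, using two parameters at each. They therefore do not apply to disks, axis-parallel squares, rotated unit squares, or axis-parallel unit cubes in $\mathbb R^3$, each of which has only three parameters.
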